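# Overestimating the Noise in Reconditioning Stochastic MPC: Exact Worst-case Risk and a Convex Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive controllers are often designed with a Gaussian model that overestimates the disturbance. This paper shows that the practice is unsafe for the reconditioning scheme of Bartos et al., which optimizes affine policies online under half-space chance constraints. Suppose that the design risk is $\varepsilon<1/2$ and that, in every direction, the true Gaussian standard deviation lies between $\rho$ and $1$ times the modeled one. We prove that the supremum of the closed-loop violation probability over all systems and horizons is exactly $2\varepsilon/(1+\rho)$. It is approached with unique minimizers, i.i.d. noise, and a single overestimated variance. Moreover, the bound $2\varepsilon$ holds for every i.i.d. law for which the model is conservative for all fixed affine policies at all risk levels below $1/2$. For i.i.d. Gaussian noise, replacing the online second-order cone constraints by linear matrix inequalities restores the risk $\varepsilon$ without changing the initial problem. A three-state example exhibits the failure in closed form.

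## I. Introduction

Stochastic model predictive control (SMPC) [2] uses a disturbance model to keep the probability of constraint violation below a prescribed level. Since the covariance is rarely known, designers use an upper bound on it. For a fixed affine policy, Gaussian noise, and a half-space constraint with risk below $1/2$, this is safe.

Bartos, Didier, Sieber, Köhler, and Zeilinger [1] showed how to re-optimize the affine policy at every time step without losing the closed-loop guarantee. In their *reconditioning* scheme, each new policy must be at least as safe as the previous one, given the disturbances observed so far. Both policies are evaluated under the Gaussian model, which [1] takes to be exact. We ask what happens when the model is only conservative:

*a)* Do the chance constraints still hold, and if not, by how much can they fail?

*b)* Which policy updates are safe for all covariances in a given range?

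#### Related work

Reconditioning goes back to the shrinking horizon method of Wang and Gros [3]. Yan, Goulart, and Cannon [4] use a related update for a discounted sum of Chebyshev bounds. Closed-loop guarantees under inexact disturbance models are available for indirect feedback SMPC [5], including sub-Gaussian noise [6] and Gelbrich ambiguity sets [7]. These methods fix the feedback gain. The error is then a fixed linear function of the noise, and overestimating a Gaussian covariance does no harm. The distributionally robust method of [8] optimizes disturbance feedback, and obtains recursive feasibility from worst cases over a disturbance set. To our knowledge, neither *a)* nor *b)* has been studied.

The constant in our answer is known in probability theory. It is the one-sided tail of Peng's $G$-normal distribution [9], computed in [10], [11]. Peng and Zhou [11] show that an experimenter who adaptively chooses the scales of many observations can asymptotically inflate the level of a test by $2/(1+\rho)$. We borrow their value function and their switching rule. Our upper bound holds at every finite time, for steps of arbitrary size, and for symmetric laws that need not form a scale family. Its proof also uses Birnbaum's peakedness comparison [12]. A Gaussian tail bound with a larger constant is known for martingales with bounded increments [13]. Our lower bound involves no experimenter: the noise is i.i.d., and the convex optimizer produces the switching itself.

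#### Contribution

1. We bound the closed-loop risk of the scheme of [1] by $2\varepsilon/(1+\rho)$ for conditionally symmetric disturbances whose directional tails lie between those of the model and those of the model scaled by $\rho$. For i.i.d. noise, validity of the model for all fixed affine policies at all levels below $1/2$ already implies the bound $2\varepsilon$.
2. We construct time-invariant systems of growing dimension and horizon on which the unmodified scheme approaches these bounds. This answers *a)*.
3. For policies whose predicted mean satisfies the constraint, we characterize the updates in *b)* by a linear matrix inequality (LMI). The resulting convex scheme has risk at most $\varepsilon$ for i.i.d. Gaussian noise with any positive definite covariance in the range.

#### Outline

Section II states the problem and recalls the scheme of [1]. Section III explains the mechanism. Sections IV and V answer *a)* and *b)*, Section VI works out a small example, and Section VII concludes. The longer proofs are in the Appendix.

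## II. Setup and Preliminaries

### A. Notation

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\|F\|_S^2=\mathrm{tr}(F^\top SF)$. A matrix with no columns counts as zero. The $l$-th entry of $x$ is $[x]_l$, the vector of ones is $\mathbf 1$, and $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$. The standard normal density, distribution function, and tail are $\varphi$, $\Phi$, and $\bar\Phi=1-\Phi$. The letter $Z$ denotes a standard normal variable independent of everything else.

### B. Problem Setup

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,$$

with measured state and deterministic $x_0$. For finitely many $j$, we require

$$\Pr[G_jx_t+H_ju_t>b_j]\le\varepsilon_j\qquad\forall t\ge0, \tag{1}$$

where $\varepsilon_j\in(0,1/2)$. We call the left-hand side the *risk* and set $\kappa_j=\bar\Phi^{-1}(\varepsilon_j)>0$. The stage cost $\ell(x,u)=x^\top Qx+q^\top x+u^\top Ru+r^\top u$ is bounded below. We take $R\succ0$, so that feasible problems have unique minimizers. The upper bounds on the risk use only feasibility.

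The controller models the disturbances as i.i.d. $\mathcal N(0,\Sigma^{\mathrm w})$ with $\Sigma^{\mathrm w}\succ0$. Let $\xi_k=(\Sigma^{\mathrm w})^{-1/2}w_k$, and let $\mathcal F_k$ be the $\sigma$-algebra generated by $w_0,\dots,w_{k-1}$. Fix $\rho\in[0,1]$.

**Assumption 1.** For every $k$, almost surely, the following holds for all unit vectors $a$. The conditional law of $a^\top\xi_k$ given $\mathcal F_k$ is symmetric about zero, and

$$\Pr[\rho|Z|>x]\le\Pr[|a^\top\xi_k|>x\mid\mathcal F_k]\le\Pr[|Z|>x]\qquad\forall x\ge0. \tag{2}$$

The main example is i.i.d. $\mathcal N(0,\Sigma)$ noise with $\rho^2\Sigma^{\mathrm w}\preceq\Sigma\preceq\Sigma^{\mathrm w}$. The assumption also allows $\Sigma$ to depend on the past, and it allows mixtures of such laws. For $\rho=0$, the first inequality in (2) is void.

### C. Reconditioning SMPC

We restate [1, Alg. 2] in the coordinates $\xi_k$. Let $A_K=A+BK$ be Schur stable. A *plan* at time $k$ chooses $u_k,\dots,u_{k+N-1}$ as strictly causal affine functions of $\xi_k,\xi_{k+1},\dots$, as in [14], and uses $u=Kx$ afterwards. Its cost is the modeled expectation of

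$$\sum_{t=k}^{k+N-1}\ell(x_t,u_t)+\ell_{\mathrm f}(x_{k+N}),$$

where $\ell_{\mathrm f}(x)=x^\top Px+p_{\mathrm f}^\top x$ solves $\ell_{\mathrm f}(x)=\ell(x,Kx)+\ell_{\mathrm f}(A_Kx)$.

Fix a constraint $j$ and a time $t\ge k$. A plan predicts the slack

$$b_j-G_jx_t-H_ju_t=d-\sum_{l=k}^{t-1}f_l^\top\xi_l,\qquad F=[f_k\ \cdots\ f_{t-1}],$$

where $(d,F)$ is affine in the decision variables. At $k=0$, the scheme minimizes the cost subject to

$$d\ge\kappa_j\|F\|\qquad\text{for all }j\text{ and all }t\ge0. \tag{3}$$

At $k>0$, substituting the observed $\xi_{k-1}$ into the previous plan gives the *shifted plan*, with coefficients $(\hat d,\hat F)$. For all $j$ and $t\in\mathbb I_{[k,k+N-1]}$, the new plan must satisfy:

- **(C1)** if $\hat F=0$ and $\hat d\ge0$, then $F=0$ and $d\ge0$;
- **(C2)** if $\hat F=0$ and $\hat d<0$, there is no constraint;
- **(C3)** if $\hat F\ne0$ and $\hat d\ge0$, then $d\|\hat F\|\ge\hat d\|F\|$;
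- **(C4)** if $\hat F\ne0$ and $\hat d<0$, then $F=\hat F$ and $d\ge\hat d$.

The *terminal constraint* requires the predicted $x_{k+N}$ to be the same affine function of the disturbances as under the shifted plan. The scheme minimizes the cost under these constraints and applies $u_k$. We call it **RC-SMPC**.

**Remark 1.** A boundedness and observability condition [1, Assumption 1] is used there to reduce (3) to finitely many constraints. It is not needed when the reduction is available for another reason [1, Remark 5]. Like the example of [1], our examples have a single one-sided constraint, so the boundedness condition does not hold. Their $A_K$ is nilpotent, which makes the reduction immediate.

## III. Reconditioning with a Conservative Model: The Conceptual Idea

Define the *margin* of a plan for the pair $(j,t)$ as $\alpha(d,F)=d/\|F\|$. If $F=0$, set it to $+\infty$ for $d\ge0$ and to $-\infty$ for $d<0$. The modeled risk of the plan is $\bar\Phi(\alpha(d,F))$.

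Suppose that the true Gaussian standard deviation of the slack is $\varsigma\|F\|$ with $0<\varsigma<1$. The true risk is then $\bar\Phi(\alpha/\varsigma)$. This is below the modeled risk when $\alpha>0$, but above it when $\alpha<0$. In the second case, the model counts on noise to carry the state back into the constraint set, and some of that noise never arrives.

The initial margin is positive, but later margins take both signs. For a fixed plan, the gain on paths with positive margin outweighs the loss on the others. A re-optimizing controller can give up the gain and keep the loss. It does so if it relies on correctly modeled noise directions when the margin is positive, and on overestimated directions when the margin is negative. Constraint (C3) permits this because it sees only the norm of $F$.

Section IV quantifies the effect, and Section V removes it by also constraining the directions of $F$.

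## IV. Worst-case Closed-loop Risk

### A. Upper Bound

Fix $(j,t)$. Let $(d_k,F_k)$ and $(\hat d_k,\hat F_k)$ be the coefficients of the chosen and the shifted plan at time $k\le t$.

**Lemma 1.** *For every disturbance sequence, $\alpha(d_0,F_0)\ge\kappa_j$, and $\alpha(d_k,F_k)\ge\alpha(\hat d_k,\hat F_k)$ for $k\in\mathbb I_{[1,t]}$.*

*Proof.* The first claim is (3). For $t<k+N$, the second follows from each of (C1)–(C4). For $t\ge k+N$, the terminal constraint gives $(d_k,F_k)=(\hat d_k,\hat F_k)$. ∎

With an exact model, $\bar\Phi(\alpha(d_k,F_k))$ is a supermartingale. Under Assumption 1, we replace $\bar\Phi$ by $T=\min\{T_+,T_-\}$, where

$$T_+(\alpha)=\frac{2\bar\Phi(\alpha)}{1+\rho},\qquad T_-(\alpha)=\frac{1-\rho+2\rho\,\bar\Phi(\alpha/\rho)}{1+\rho},$$

and $T_-\equiv1$ if $\rho=0$. We have $T_+(0)=T_-(0)$ and $T_+'\le T_-'$. Hence $T=T_+$ on $[0,\infty]$ and $T=T_-$ on $[-\infty,0]$. The function $T$ is nonincreasing, with $T(-\infty)=1$ and $T(+\infty)=0$. It is the $G$-normal tail of [11, Cor. 1].

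**Lemma 2.** *Let $\xi$ be a random vector whose law has the properties in Assumption 1. For deterministic $d$ and $F=[f\ \ F']$,*

$$\mathbb E\big[T\big(\alpha(d-f^\top\xi,F')\big)\big]\le T(\alpha(d,F)).$$

*Proof.* See Appendix A. ∎

**Theorem 1** (Closed-loop properties under a conservative model). *Let Assumption 1 hold, and let the initial problem be feasible. Then RC-SMPC is feasible at all times,*

$$\Pr[G_jx_t+H_ju_t>b_j]\le\frac{2\varepsilon_j}{1+\rho}\qquad\text{for all }j\text{ and }t, \tag{4}$$

*and*

$$\limsup_{M\to\infty}\frac1M\sum_{k=0}^{M-1}\mathbb E[\ell(x_k,u_k)]\le\mathrm{tr}(P\Sigma^{\mathrm w}). \tag{5}$$

*Proof. Part I: Feasibility.* The shifted plan satisfies all constraints, whatever the disturbance.

*Part II: Risk.* Write $F_k=[f\ \ F']$. Then $\hat d_{k+1}=d_k-f^\top\xi_k$ and $\hat F_{k+1}=F'$. By Lemma 1, the monotonicity of $T$, and Lemma 2 applied conditionally on $\mathcal F_k$, the process $T(\alpha(d_k,F_k))$ is a supermartingale. Its initial value is at most $T(\kappa_j)=2\varepsilon_j/(1+\rho)$. At $k=t$, the matrix $F_t$ is empty and $d_t$ is the realized slack. The final value is therefore the indicator of a violation, and (4) follows.

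*Part III: Cost.* We follow the proof of [1, Thm. 2]. Let $J_k$ be the optimal cost and $\hat J_{k+1}$ the cost of the shifted plan. If $w_k$ has the modeled law, the equation for $\ell_{\mathrm f}$ gives

$$\mathbb E[\hat J_{k+1}\mid\mathcal F_k]=J_k-\ell(x_k,u_k)+\mathrm{tr}(P\Sigma^{\mathrm w}).$$

The function $\hat J_{k+1}$ is a convex quadratic in $w_k$. Under Assumption 1, $w_k$ has conditional mean zero and conditional covariance at most $\Sigma^{\mathrm w}$, so the relation holds with $\le$. Also, $J_{k+1}\le\hat J_{k+1}$.

Summing gives (5), provided that $\ell_{\mathrm f}$ is bounded below. To see this, let $Px=0$. The quadratic part of $\ell$ then vanishes at every $(A_K^ix,KA_K^ix)$. So does the linear part, because $\ell$ is bounded below. Hence $p_{\mathrm f}^\top x=0$, and $p_{\mathrm f}$ lies in the range of $P\succeq0$. ∎

For i.i.d. noise, symmetry need not be assumed. It follows once the model is conservative without re-optimization.

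**Corollary 1** (Re-optimization at most doubles the risk bound). *Let the disturbances be i.i.d. with any law such that*

$$\Pr\Big[\sum_{l=1}^if_l^\top\xi_l>x\Big]\le\bar\Phi(x) \tag{6}$$

*for all $i\ge1$, all deterministic $f_1,\dots,f_i$ with $\sum_l\|f_l\|^2=1$, and all $x>0$. If the initial problem is feasible, the risk of RC-SMPC is at most $2\varepsilon_j$ for all $j$ and $t$.*

*Proof.* See Appendix B. ∎

### B. Sharpness

Theorem 1 covers every feasible choice of plans, so one might hope that the cost-minimizing choice does better. In the worst case, it does not.

**Theorem 2** (Sharpness for the unmodified scheme). *Let $\varepsilon\in(0,1/2)$, $\rho\in[0,1)$, and $\delta>0$. There is an instance with one state constraint of level $\varepsilon$, $x_0=0$, $Q=0$, $R=I$, diagonal $\Sigma^{\mathrm w}\succ0$, nilpotent $A_K$, and some horizon $N$, such that:*

1. *the initial problem is feasible;*
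2. *the disturbances are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is obtained from $\Sigma^{\mathrm w}$ by multiplying one diagonal entry by a factor in $[\rho^2,1)$;*
3. *the risk of RC-SMPC is the same for all $t\ge2N$ and exceeds $2\varepsilon/(1+\rho)-\delta$.*

*The fraction of time steps with a violation converges almost surely to this risk.*

*Proof.* See Appendix C. ∎

These disturbances satisfy (6). The factor $2$ in Corollary 1 is therefore also optimal. In these instances, following the initial plan forever would satisfy (1).

**Remark 2.** To guarantee (1) under Assumption 1, it suffices to use $\kappa_j=\bar\Phi^{-1}((1+\rho)\varepsilon_j/2)$ in (3). For $\rho<1$, Theorem 2 shows that no smaller positive value works for all systems.

**Remark 3.** Let the noise be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\hat\Sigma$ be the empirical second moment of $M$ independent offline samples. Suppose that $\nu=(\sqrt n+\sqrt{2\ln(2/\beta)})/\sqrt M<1$. By [15, Thm. II.13], $(1-\nu)^2\Sigma\preceq\hat\Sigma\preceq(1+\nu)^2\Sigma$ with probability at least $1-\beta$. On this event, the model $\Sigma^{\mathrm w}=\hat\Sigma/(1-\nu)^2$ satisfies Assumption 1 with $\rho=(1-\nu)/(1+\nu)$. The bound (4) becomes $(1+\nu)\varepsilon_j$.

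## V. Covariance-robust Reconditioning

The tightening in Remark 2 can make the initial problem infeasible. This section keeps (3) and modifies the online constraints.

### A. Admissible Updates

Let $\mathcal S_\rho=\{S\succ0:\rho^2I\preceq S\preceq I\}$. Under i.i.d. $\xi_k\sim\mathcal N(0,S)$, the risk of a plan is

$$\mathcal R_S(d,F)=\Pr[\|F\|_SZ>d].$$

**Proposition 1** (Exact description of the safe updates). *Let $\hat F\ne0$ and $\hat d\ge0$. Then $\mathcal R_S(d,F)\le\mathcal R_S(\hat d,\hat F)$ for all $S\in\mathcal S_\rho$ if and only if there are $n\times n$ matrices $U,V\succeq0$ with*

$$\begin{bmatrix}d\,\hat F\hat F^\top+U-V&\hat d\,F\\ \hat d\,F^\top&d\,I\end{bmatrix}\succeq0,\qquad\mathrm{tr}\,U\le\rho^2\,\mathrm{tr}\,V. \tag{7}$$

*Proof.* The risk comparison is equivalent to

$$d\|\hat F\|_S\ge\hat d\|F\|_S\qquad\forall S\in\mathcal S_\rho. \tag{8}$$

Both (7) and (8) force $d\ge0$. For $d=0$, both reduce to $\hat dF=0$.

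For $d>0$, set $X=d\hat F\hat F^\top-\hat d^2FF^\top/d$, and write $X=X_+-X_-$ with its positive and negative parts. Condition (8) says that

$$\inf_{S\in\mathcal S_\rho}\mathrm{tr}(SX)=\rho^2\,\mathrm{tr}X_+-\mathrm{tr}X_-\ge0.$$

By the Schur complement, the matrix inequality in (7) says that $X\succeq V-U$. If (8) holds, take $V=X_+$ and $U=X_-$. If (7) holds, then $\mathrm{tr}(SX)\ge\rho^2\,\mathrm{tr}V-\mathrm{tr}U\ge0$ for all $S\in\mathcal S_\rho$. ∎

Condition (7) is linear in $(d,F,U,V)$, and it is equivalent to (C3) when $\rho=1$. It still allows the feedback to change. For $\rho>0$, any $F$ is admissible once $d\ge\hat d\|F\|/(\rho\|\hat F\|)$. Even for $\rho=0$, one may take $d=\hat d$ and $F=\hat FW$ for any $W$ of spectral norm at most one, which redistributes the response over time.

> **Algorithm 1** (Covariance-robust RC-SMPC)
>
> *Offline:* Choose $K$, $\Sigma^{\mathrm w}$, and $\rho$.
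>
> *Online, at each time $k$:*
> 1. Measure $x_k$.
> 2. If $k=0$, minimize the cost subject to (3).
> 3. If $k>0$, form the shifted plan. Minimize the cost subject to the terminal constraint and (C1)–(C4), with the inequality in (C3) replaced by (7).
> 4. Apply the first input of the new plan.

### B. Closed-loop Analysis

**Theorem 3** (Guarantees of Algorithm 1). *Let the disturbances be i.i.d. $\mathcal N(0,\Sigma)$ with an unknown $\Sigma\succ0$ satisfying $\rho^2\Sigma^{\mathrm w}\preceq\Sigma\preceq\Sigma^{\mathrm w}$. If the initial problem is feasible, then Algorithm 1 is feasible at all times and satisfies (1) and (5).*

*Proof.* The shifted plan satisfies (8), and hence (7). Feasibility and (5) follow as in Theorem 1.

Let $S\in\mathcal S_\rho$ be the true covariance of $\xi_k$. We have $\mathcal R_S(d_k,F_k)\le\mathcal R_S(\hat d_k,\hat F_k)$. This is Proposition 1 in case (C3), and it is immediate in the other cases and beyond the horizon. By the tower property,

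$$\mathbb E[\mathcal R_S(\hat d_{k+1},\hat F_{k+1})\mid\mathcal F_k]=\mathcal R_S(d_k,F_k).$$

Thus $\mathcal R_S(d_k,F_k)$ is a supermartingale that ends in the violation indicator. Its initial value is at most $\varepsilon_j$, because $d_0\ge\kappa_j\|F_0\|\ge\kappa_j\|F_0\|_S$. ∎

**Remark 4.** Algorithm 1 solves a semidefinite program where RC-SMPC solves a second-order cone program. It retains (C4), which is only a sufficient condition. Theorem 3 requires Gaussian noise with constant covariance. For the other laws in Assumption 1, Remark 2 applies.

## VI. Analytical Example

The systems in Theorem 2 are large, but the failure already occurs with three states, one input, and $N=3$.

*Setup:* Let

$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad K=0,\quad x_0=0,\quad\ell(x,u)=u^2-2\lambda u,$$

with $\lambda>0$. The model is $\Sigma^{\mathrm w}=\mathrm{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2)\succ0$ with trace one. The constraint is $[x]_1\le b$ at level $\varepsilon$, with $b\ge\kappa=\bar\Phi^{-1}(\varepsilon)$, so the plan $u\equiv0$ is initially feasible. The true disturbances follow the model, except that $\sigma_2$ is replaced by $\rho\sigma_2$ with $\rho<1$. Set

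$$s^2=\sigma_1^2+\sigma_2^2,\qquad\varsigma^2=(\sigma_1^2+\rho^2\sigma_2^2)/s^2<1,\qquad\alpha=(b-\sigma_3Z)/s.$$

**Proposition 2.** *For $t\ge4$, the risk of RC-SMPC does not depend on $t$. As $\lambda\to\infty$, it converges to*

$$\bar\Phi(b)+\mathbb E\big[\big(\bar\Phi(\alpha/\varsigma)-\bar\Phi(\alpha)\big)\,1_{\{\alpha<0\}}\big]>\bar\Phi(b). \tag{9}$$

*Proof.* See Appendix D. ∎

*Results:* For every $\varepsilon\in(0,1/2)$ and every $\rho<1$, constraint (1) fails when $b$ is close to $\kappa$ and $\lambda$ is large.

For explicit values, let $b\to\kappa$, $\sigma_1,\rho\to0$, and $\sigma_2^2,\sigma_3^2\to1/2$ in (9). The second term tends to $\Pr[Z_1+Z_2>2\kappa,\ Z_1\le\kappa]$, where $Z_1,Z_2$ are independent standard normal variables. By symmetry in $Z_1$ and $Z_2$, this equals $\frac12(\bar\Phi(\sqrt2\kappa)-\varepsilon^2)$. Table I evaluates the formulas.

**Table I.** Risk of RC-SMPC as $\rho\to0$.

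| Design risk $\varepsilon$ | Three-state example (limit) | Supremum over all systems | Nominal $\kappa$ | $\kappa$ from Remark 2 |
|---|---|---|---|---|
| 0.30 | 0.370 | 0.60 | 0.524 | 1.036 |
| 0.20 | 0.238 | 0.40 | 0.842 | 1.282 |
| 0.10 | 0.112 | 0.20 | 1.282 | 1.645 |

**Remark 5.** The failure is not caused by the convex approximation (C4). Appendix D shows that it persists when (C4) is replaced by the exact nonconvex condition $d\|\hat F\|\ge\hat d\|F\|$ and the problem is solved globally.

## VII. Conclusion

A Gaussian model that is conservative for every fixed affine policy need not be conservative for reconditioning SMPC. Under Assumption 1, the worst-case risk over all systems and horizons is exactly $2/(1+\rho)$ times the design value. The guarantee can be restored by tightening the initial problem by this factor. For i.i.d. Gaussian noise, it can also be restored by an LMI update rule that leaves the initial problem unchanged. We have not determined the worst case for a fixed state dimension or a fixed horizon.

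## Appendix

### A. Proof of Lemma 2

The case $f=0$ is trivial, so let $f\ne0$. Put $X=f^\top\xi$, $s=\|F'\|$, and $\alpha'=\alpha(d-X,F')$. For $c>0$, the symmetry of $X$ gives

$$\mathbb E[\bar\Phi(\alpha'/c)]=\Pr[X+csZ>d]=\mathbb E[\psi(|X|)], \tag{10}$$

where

$$\psi(x)=\tfrac12\Pr[csZ>d-x]+\tfrac12\Pr[csZ>d+x],\qquad x\ge0.$$

The function $\psi$ is nondecreasing if $d\ge0$ and nonincreasing if $d<0$. Indeed, for $s>0$ its derivative is a positive multiple of $\varphi(\frac{d-x}{cs})-\varphi(\frac{d+x}{cs})$. For $s=0$, we have $2\psi(x)=1_{\{x>d\}}+1_{\{x<-d\}}$.

If $X$ were $\mathcal N(0,c^2\|f\|^2)$, the value of (10) would be $\bar\Phi(\alpha(d,F)/c)$. We compare with this case.

For $d\ge0$, take $c=1$. By (2), $|X|$ is stochastically at most $\|f\||Z|$, so

$$\mathbb E[T(\alpha')]\le\mathbb E[T_+(\alpha')]\le T_+(\alpha(d,F))=T(\alpha(d,F)).$$

For $d<0$ and $\rho>0$, take $c=\rho$. Now $|X|$ is stochastically at least $\rho\|f\||Z|$ and $\psi$ is nonincreasing, so the same chain holds with $T_-$. For $d<0$ and $\rho=0$, we have $T(\alpha(d,F))=1$, and the claim is trivial. ∎

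### B. Proof of Corollary 1

We verify Assumption 1 with $\rho=0$. Fix a unit vector $a$, and let $X_l=a^\top\xi_l$ and $X=X_0$. Applying (6) to $\pm a$ gives (2). In particular, the moment generating function of $X$ is finite everywhere.

Letting $x\downarrow0$ in (6) shows that every finite linear combination $Y$ of the $X_l$ satisfies $\Pr[Y>0]\le1/2$. The law of large numbers then forces $\mathbb E[X]=0$.

If $X=0$ almost surely, it is symmetric. Otherwise, let $v>0$ be its variance. For real $\vartheta$, the variables $\vartheta X+(X_1+\dots+X_i)/\sqrt{iv}$ converge in law to $\vartheta X+Z$, which has no atoms. Hence $\mathbb E[\Phi(\vartheta X)]\le1/2$. Since $\Phi(\vartheta X)+\Phi(-\vartheta X)=1$, equality holds for every $\vartheta$.

Differentiate this identity $2i+1$ times at $\vartheta=0$. This is allowed because $X$ has all moments and each derivative of $\Phi$ is bounded. We obtain $\varphi^{(2i)}(0)\,\mathbb E[X^{2i+1}]=0$, where $\varphi^{(2i)}(0)\ne0$. All odd moments vanish, so $X$ and $-X$ have the same moment generating function. Theorem 1 now applies. ∎

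### C. Proof of Theorem 2

It suffices to treat $\rho>0$, since the case $\rho=0$ follows by taking a small positive value. Let $\kappa=\bar\Phi^{-1}(\varepsilon)$. We construct one instance for each input dimension $m$ and let $m\to\infty$.

*Part I: The instance.* The state consists of scalars $g,h$ and vectors $z^1,\dots,z^m\in\mathbb R^m$, with

$$g_{k+1}=w^g_k,\qquad h_{k+1}=w^h_k,$$

$$z^1_{k+1}=u_k+g_k\mathbf 1+w^1_k,\qquad z^l_{k+1}=z^{l-1}_k+w^l_k\quad(l\ge2).$$

All disturbance components are independent. The modeled variances are $1$ for $w^g$ and $w^h$, and $1/m^2$ for all other components. The true variances are the same, except that $w^h$ has variance $\rho^2$. Set

$$Kx=(h-g)\mathbf 1,\qquad N=m+2,\qquad\ell(x,u)=\|u\|^2-2\lambda\mathbf 1^\top u,\qquad\lambda=m^{1/8}.$$

Then $A_K$ is nilpotent. The constraint is $y\le b$, where $y=\sum_{l=1}^m[z^l]_l$.

Let $e_g,e_h$ be the coordinate vectors of $g,h$. For $t\ge m+1$,

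$$y_t=\sum_{l=1}^m[u_{t-l}]_l+\eta_1^\top\xi_{t-1}+\sum_{i=2}^{m+1}\bar f_i^\top\xi_{t-i},\qquad\bar f_i=e_g+\eta_i. \tag{11}$$

Here $\eta_i$ collects the noise entering the registers $z^l$. It is orthogonal to $e_g$ and $e_h$, and $\|\eta_i\|^2=(m-i+1)/m^2\le1/m$.

Under $u=Kx$, the coefficient of $\xi_{t-i}$ in $y_t$ is $\hat f_1=\eta_1$ for $i=1$, and $\hat f_i=e_h+\eta_i$ for $i\ge2$. For $i\ge2$, we have $\|\hat f_i\|^2=\|\bar f_i\|^2\in[1,2]$. Define

$$s_i^2=\sum_{l=1}^i\|\hat f_l\|^2\in(i-1,i],\qquad b=(\kappa+1/m)\,s_{m+1}.$$

With $x_0=0$, the plan $u=Kx$ satisfies (3).

*Part II: The online problem decouples.* Let $k>0$. Apart from terms that no input affects, the registers at time $k+N$ hold $u_{k+2},\dots,u_{k+N-1}$. The terminal constraint therefore says exactly that these inputs keep their shifted values. Only $u_k$ and the affine function $u_{k+1}$ are free.

By (11), the constraint on $y_{k+i}$ involves only the free components $[u_k]_i$ and $[u_{k+1}]_{i-1}$. The cost is a sum over components. The problem thus splits into one subproblem for each $i\in\mathbb I_{[1,m+1]}$.

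Fix $t\ge2N$. We follow the subproblems for $y_t$ at the times $k=t-i$, with $i$ decreasing from $m+1$ to $1$. Each input $u_{t-l}$ in (11) is planned as $Kx_{t-l}$ until it becomes free at time $t-l-1$. Hence the shifted plan has $\hat F=[\hat f_i\ \cdots\ \hat f_1]$.

Let $\alpha_i=\hat d/s_i$ be the margin of the shifted plan, and let $\hat u_i$ be its value of $[u_k]_i$. Initially $\alpha_{m+1}=\kappa+1/m$, and we set $\hat u_{m+1}=0$. For $i\ge2$, write

$$[u_k]_i=u,\qquad[u_{k+1}]_{i-1}=v+(f-\bar f_i)^\top\xi_k,\qquad\sigma(f)=\sqrt{\|f\|^2+s_{i-1}^2}.$$

The subproblem is

$$\min_{u,v,f}\ (u-\lambda)^2+(v-\lambda)^2+\|f-\bar f_i\|^2\quad\text{s.t.}\quad u+v\le\hat u_i+\alpha_i\big(s_i-\sigma(f)\big), \tag{12}$$

with the additional constraint $f=\hat f_i$ if $\alpha_i<0$. For $i=m+1$, the variable $u$ is fixed at zero. For $i=1$, only $u$ is present, and the solution is $u=\min\{\hat u_1,\lambda\}$.

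Consequently, $y_t$ is a function of $\xi_{t-m-1},\dots,\xi_{t-1}$, and this function does not depend on $t$. The violation indicators for $t\ge2N$ are stationary and finitely dependent. Their averages therefore converge almost surely to their common mean.

*Part III: Solving the subproblem.* Let $i\ge2$ and $|\hat u_i|\le\lambda$. If the inequality in (12) is dropped, the minimizer has $\sigma(f)=s_i$ and $u+v>\hat u_i$. The inequality is therefore active at the solution, which means $d=\alpha_i\sigma(f)$. Hence

$$\alpha_{i-1}s_{i-1}=\alpha_i\sigma(f)-f^\top\xi_{t-i},\qquad\hat u_{i-1}=v+(f-\bar f_i)^\top\xi_{t-i}. \tag{13}$$

The subproblem is convex, differentiable, and strictly feasible in $v$. Its optimality conditions give $v\le\lambda$, and $u=v$ when $i\le m$. If $\alpha_i\ge0$, they also give

$$f=\gamma\bar f_i,\qquad\gamma^{-1}=1+(\lambda-v)\alpha_i/\sigma(f)\ge1.$$

In this case $0\le s_i-\sigma(f)\le2$. The active constraint then yields $v\ge-\lambda$, so

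$$1\le\gamma^{-1}\le1+2\lambda\alpha_i/s_{i-1}. \tag{14}$$

For either sign of $\alpha_i$, the active constraint gives $|v|\le|\hat u_i|/2+2\max\{\alpha_i,0\}$.

Let $\mathcal G$ be the event that $|\bar f_i^\top\xi_{t-i}|\le\lambda/4$ and $|(e_h-e_g)^\top\xi_{t-i}|\le\lambda/4$ for all $i\in\mathbb I_{[2,m+1]}$. These $2m$ Gaussian variables have variance at most $2$, so

$$\Pr[\mathcal G^c]\le4m\,e^{-\lambda^2/64}\to0.$$

Fix $L>\kappa+1$, and take $m$ so large that $\lambda\ge8L$. By (13), on $\mathcal G$,

$$|\hat u_i|\le\lambda\ \text{ and }\ \alpha_i\le L\quad\Longrightarrow\quad|\hat u_{i-1}|\le\lambda. \tag{15}$$

*Part IV: The exit distribution of the margin.* Let $i_0=\lceil\sqrt m\rceil$. Let $\tau$ be the first index, counting down from $m+1$, at which $|\alpha_i|\ge L$, or $|\hat u_i|>\lambda$, or $i=i_0$. Then $t-\tau$ is a bounded stopping time. Constants below depend only on $L$ and $\rho$.

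For $i>\tau$, we have $s_{i-1}^2>i_0-1$. For large $m$, (14) therefore gives $\gamma\ge1/2$ whenever $\alpha_i\ge0$. With $\theta_i=\|f\|/s_{i-1}$, recursion (13) becomes

$$\alpha_{i-1}=\alpha_i\sqrt{1+\theta_i^2}-\theta_i\varsigma_iZ_i,\qquad\frac1{4i}\le\theta_i^2\le\frac2{i-2}. \tag{16}$$

Here $Z_i$ is standard normal given $\mathcal F_{t-i}$, and $\varsigma_i\le1$ is the true standard deviation of $f^\top\xi_{t-i}/\|f\|$. If $\alpha_i\ge0$, then $f$ is orthogonal to $e_h$, so $\varsigma_i=1$. If $\alpha_i<0$, then $f=\hat f_i$, so $\rho^2\le\varsigma_i^2\le\rho^2+1/m$. Up to this small error, the optimizer follows the switching rule of [11].

Let $\varsigma(\alpha)=1$ for $\alpha\ge0$ and $\varsigma(\alpha)=\rho$ otherwise. From $T'(\alpha)=-\frac2{1+\rho}\varphi(\alpha/\varsigma(\alpha))$, we see that $T$ has a bounded Lipschitz second derivative and that

$$\alpha T'(\alpha)+\varsigma(\alpha)^2T''(\alpha)=0.$$

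On $\{i>\tau\}$, Taylor's theorem and (16) give

$$\mathbb E[T(\alpha_{i-1})-T(\alpha_i)\mid\mathcal F_{t-i}]=\frac{\theta_i^2}2\big(\alpha_iT'(\alpha_i)+\varsigma_i^2T''(\alpha_i)\big)+O(\theta_i^3)=O\Big(\frac{\theta_i^2}m+\theta_i^3\Big).$$

Summing over $i$ yields

$$\mathbb E[T(\alpha_\tau)]=T(\kappa)+O(m^{-1/4}). \tag{17}$$

We next show that $|\alpha_\tau|\ge L$ with probability tending to one. On $\{i>\tau\}$, (16) gives $\mathbb E[\alpha_{i-1}^2\mid\mathcal F_{t-i}]\ge\alpha_i^2+\rho^2\theta_i^2$. For large $m$, we also have $|\alpha_\tau|\le2L+\max_{i>\tau}\theta_i|Z_i|$ and

$$\mathbb E\big[\max_{i>\tau}\theta_i^2Z_i^2\big]\le\Big(\sum_{i>i_0}\frac{12}{(i-2)^2}\Big)^{1/2}\le1.$$

Therefore

$$\rho^2\,\mathbb E\Big[\sum_{i>\tau}\theta_i^2\Big]\le\mathbb E[\alpha_\tau^2]\le8L^2+2.$$

On $\{\tau=i_0\}$, the sum is at least $\sum_{i=i_0+1}^{m+1}1/(4i)$, which tends to infinity. Hence $\Pr[\tau=i_0]\to0$. On $\mathcal G$, (15) gives $|\hat u_\tau|\le\lambda$. It follows that $\Pr[|\alpha_\tau|\ge L]\to1$. Since $T$ is nonincreasing with values in $[0,1]$, (17) implies

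$$\liminf_{m\to\infty}\Pr[\alpha_\tau\le-L]\ge T(\kappa)-T(L). \tag{18}$$

*Part V: A very negative margin ends in a violation.* Let $\mathcal E$ be the event

$$\max_{1\le l\le\tau}\Big|\sum_{i=l}^\tau\hat f_i^\top\xi_{t-i}\Big|<Ls_\tau.$$

Given $\mathcal F_{t-\tau}$, the summands are independent and centered, with total variance at most $s_\tau^2$. Kolmogorov's maximal inequality gives $\Pr[\mathcal E^c]\le1/L^2$.

On $\{\alpha_\tau\le-L\}\cap\mathcal E\cap\mathcal G$, induction with (13) and (15) shows that $\alpha_i<0$ and $|\hat u_i|\le\lambda$ for all $i\le\tau$. Indeed, each step has $f=\hat f_i$, and thus $\alpha_{i-1}s_{i-1}=\alpha_is_i-\hat f_i^\top\xi_{t-i}$. At $i=1$, the input stays at $\hat u_1$. Hence

$$b-y_t=\alpha_\tau s_\tau-\sum_{i=1}^\tau\hat f_i^\top\xi_{t-i}<0.$$

Together with (18), this gives

$$\liminf_{m\to\infty}\Pr[y_t>b]\ge\frac{2\varepsilon}{1+\rho}-T(L)-\frac1{L^2}.$$

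The instances do not depend on $L$, so letting $L\to\infty$ completes the proof. ∎

### D. Proof of Proposition 2 and Remark 5

We have $[x_t]_1=u_{t-1}+W$, where $W=[w_{t-1}]_1+[w_{t-2}]_2+[w_{t-3}]_3$. For $k>0$, the terminal constraint fixes $u_{k+2}=0$. The remaining problem splits into one subproblem for $u_k$ and one for $u_{k+1}$. For $t\ge4$, the input $u_{t-1}$ is therefore first changed at time $t-2$, when the shifted margin is $\alpha=(b-[w_{t-3}]_3)/s$.

Let $e_2$ be the second coordinate vector. Write $u_{t-1}=v+(f-\sigma_2e_2)^\top\xi_{t-2}$ and $\sigma(f)=\sqrt{\sigma_1^2+\|f\|^2}$. The subproblem at time $t-2$ is

$$\min_{v,f}\ (v-\lambda)^2+\|f-\sigma_2e_2\|^2\quad\text{s.t.}\quad v\le\alpha\big(s-\sigma(f)\big),$$

with $f=\sigma_2e_2$ if $\alpha<0$. The unconstrained minimizer is infeasible, so the inequality is active. It depends on $f$ only through $\|f\|$, so $f=\gamma\sigma_2e_2$ with $\gamma\ge0$. The true conditional risk of the new plan is

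$$\bar\Phi(\alpha/\varsigma_\gamma),\qquad\varsigma_\gamma^2=\frac{\sigma_1^2+\rho^2\gamma^2\sigma_2^2}{\sigma_1^2+\gamma^2\sigma_2^2}.$$

If $\alpha<0$, then $\gamma=1$ and $\varsigma_\gamma=\varsigma$. If $\alpha>0$, the optimality conditions give $\gamma^{-1}=1+(\lambda-v)\alpha/\sigma(f)\ge1$. Since $v\le\alpha s$ and $\sigma(f)\le s$, we get $\gamma\to0$ and $\varsigma_\gamma\to1$ as $\lambda\to\infty$.

At time $t-1$, the planned input $\hat u$ is replaced by $\min\{\hat u,\lambda\}$. This changes whether a violation occurs only if $\lambda+W\le b$, an event whose probability tends to zero. None of these steps depends on $t$. Dominated convergence and $\mathbb E[\bar\Phi(\alpha)]=\bar\Phi(b)$ now give (9). The inequality there is strict because $\varsigma<1$ and $\Pr[\alpha<0]>0$.

For Remark 5, drop the requirement $f=\sigma_2e_2$ when $\alpha<0$. A global minimizer still has an active constraint and $f=\gamma\sigma_2e_2$. It has $\gamma\ge1$, since raising a smaller $\gamma$ to $1$ lowers the cost and relaxes the constraint. Thus $\varsigma_\gamma\le\varsigma$, and the conditional risk for $\alpha<0$ is at least as large as before. The lower limit of the risk is therefore at least the value in (9). ∎
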